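# Sampling on the Threshold Boundary Is Not Rate-Optimal for Active Level Set Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Level set estimation asks where an expensive function lies above or below a threshold. The C2LSE algorithm of Ngo et al. works without a grid, places its queries close to the estimated boundary, and has a guarantee in terms of the maximum information gain $\gamma_T$. We determine how far this guarantee can be improved for squared exponential priors in dimension $d\ge2$. On a cube, $\gamma_T$ can be replaced by $(\log T)^{d-1}$ and, for C2LSE, by nothing of smaller order. The optimal algorithm attains $(\log T/\log\log T)^{d-1}$, and it only queries a fixed, coarse grid. For the periodic kernel with $d\ge3$, C2LSE gains at most a constant factor over non-adaptive sampling, while the optimal algorithm is better by a factor $\sqrt{\log T}$. The lower bound covers every method whose queries concentrate on the boundary. Its proof constructs one analytic hypersurface on which many polynomials are quantitatively independent, and transfers this property to the level sets of a Gaussian process.

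## 1. Introduction

Many design problems require the region in which a costly simulator exceeds a threshold $h$. In active *level set estimation* (LSE), the function $f$ is modeled by a Gaussian process (GP) and queried sequentially. The points in doubt lie near the boundary $\{f=h\}$, so most acquisition functions spend their budget there. In a continuous search space they can approach this boundary arbitrarily closely. We ask whether doing so is efficient.

**Related Works**

The Straddle heuristic (Bryan et al., 2005) and the LSE algorithm (Gotovos et al., 2013) favor points whose confidence interval contains $h$. Ngo et al. (2023) proposed C2LSE for continuous spaces. Its acquisition function divides the posterior standard deviation by the estimated distance to the threshold, floored at $\epsilon$. They showed that its squared maximum is $O(\gamma_T/(T\epsilon^2))$ at times when that maximum is the smallest so far, and deduced pointwise accuracy. The later analysis of Ngo et al. (2026) also uses $\gamma_T$. For the squared exponential kernel, $\gamma_T\asymp(\log T)^{d+1}/(\log\log T)^d$ (Janz et al., 2026), so better estimates of $\gamma_T$ cannot improve these results further.

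Adaptivity can reduce a $d$-dimensional problem to a $(d-1)$-dimensional one (Castro and Nowak, 2008). Shekhar and Javidi (2019) gave geometry-dependent upper bounds for GP priors. Zheng et al. (2026) gave minimax bounds, up to logarithms, for region identification in Matérn classes. In finite linear problems, the best query need not be one of the points in doubt (Soare et al., 2014), and Mason et al. (2022) used this design viewpoint for LSE.

These results leave open the true rate of C2LSE, and whether boundary sampling is rate-optimal for a typical function drawn from a standard prior. Our contributions are as follows:

- We prove a lower bound for every algorithm that concentrates its queries on the boundary, for both the acquisition value and the true accuracy (Theorem 1).
- We prove a matching bound on the acquisition value of C2LSE, apart from a factor $\log\log T$ on the two-dimensional torus (Theorem 2).
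- We give a grid algorithm that is strictly faster and is optimal among all algorithms (Theorems 1 and 3).

With $L=\log T$, the table gives the factor that takes the place of $\gamma_T$.

| Prior | Bound on $\gamma_T$ | Non-adaptive grid | C2LSE | Optimal |
|---|---|---|---|---|
| Cube | $O(L^{d+1}/\log^dL)$ | $O((L/\log L)^d)$ | $\Theta(L^{d-1})$ | $\Theta((L/\log L)^{d-1})$ |
| Torus, $d\ge3$ | $O(L^{d/2+1})$ | $O(L^{d/2})$ | $\Theta(L^{d/2})$ | $\Theta(L^{(d-1)/2})$ |
| Torus, $d=2$ | $O(L^2)$ | $O(L)$ | $\Omega(L/\log L)$, $O(L)$ | $\Theta(\sqrt L)$ |

## 2. Background

**Kernels.** Fix $d\ge2$ and $\ell>0$. We consider two models.

- **(E)** $S=[-1,1]^d$ and $k(x,x')=\exp(-|x-x'|^2/2\ell^2)$.
- **(P)** $S=\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and $k(x,x')=\sum_{j\in\mathbb Z^d}\lambda_je^{ij\cdot(x-x')}$, where $\lambda_j\propto e^{-\ell^2|j|^2/2}$ and $\sum_j\lambda_j=1$. This is the normalized periodization of the kernel in (E).

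We regard $f\sim\mathrm{GP}(0,k)$ as a stationary field on $\mathbb R^d$. Its reproducing kernel Hilbert space $\mathcal H$ has a translation-invariant norm $\|\cdot\|$. In (E), the functions $e_0(x)x^\alpha/(\ell^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis, where $e_0(x)=e^{-|x|^2/2\ell^2}$. In (P), $\|g\|^2=\sum_j|\hat g_j|^2/\lambda_j$, and we set $e_0=1$. Define

$$
m=\begin{cases}L/\log L&\text{(E)}\\ \sqrt L&\text{(P)}\end{cases}
\qquad
B=\begin{cases}L^{d-1}&\text{(E)}\\ L^{d/2}&\text{(P)},\ d\ge3\\ L/\log L&\text{(P)},\ d=2.\end{cases}
$$

These expansions give three facts.

**(K1)** Almost surely $f$ extends to an entire function on $\mathbb C^d$. So does every $g\in\mathcal H$, and $|g(z)|\le C\|g\|$ when all $|\mathrm{Im}\,z_i|\le2$. In particular, $g$ is $C\|g\|$-Lipschitz on $\mathbb R^d$.

**(K2)** Let $X(x)=x$ in (E) and $X(x)=(\sin x_i)_{i\le d}$ in (P). For a real polynomial $P$, put $P^*=e_0\cdot(P\circ X)$, and let $|P|_1$ be the sum of its absolute coefficients. If $\deg P\le n$ and $n\ge1$, then $\|P^*\|\le e^{w(n)}|P|_1$. Here $w(n)=C_0n\log(2n)$ in (E) and $w(n)=C_0n^2$ in (P).

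**(K3)** Let $n=\lceil C_*m\rceil$ for a large constant $C_*$, and let $T$ be large. Every $k(x,\cdot)$ with $x\in S$ lies within $1/T$ of one fixed subspace of dimension at most $Cm^d$. The degree-$n$ truncation $f_n$ of the Taylor series (E) or Fourier series (P) of $f$ satisfies $\mathbb E\sup_S|f-f_n|^2\le T^{-4}$.

Fact (K3) follows by summing tails. In (E), the $\alpha$-th basis function on $S$ and the standard deviation of the $\alpha$-th Taylor coefficient are both at most $C^{|\alpha|}/\sqrt{\alpha!}$.

**Gaussian Process.** A query $x_t$ returns $f(x_t)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$. For any adaptive algorithm, the posterior is a GP with mean $\mu_t$ and variance $\sigma_t^2$. The variance depends only on the query points. It equals the least mean squared error of a linear predictor when those points are held fixed.

Let $\sigma^2_{T,Z}$ be the variance after also revealing $f$ exactly on a finite set $Z$. For every nonzero $g\in\mathcal H$ vanishing on $Z$,

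$$
\sigma_{T,Z}^2(x)\ge \frac{g(x)^2}{Q(g)},\qquad Q(g)=\|g\|^2+\sigma^{-2}\sum_tg(x_t)^2. \tag{1}
$$

Indeed, a predictor with weights $p_t,q_z$ has mean squared error $\|R\|^2+\sigma^2|p|^2$, where $R=k(x,\cdot)-\sum_tp_tk(x_t,\cdot)-\sum_zq_zk(z,\cdot)$. Now apply Cauchy–Schwarz to $g(x)=\langle g,R\rangle+\sum_tp_tg(x_t)$.

## 3. Proposed Method

### 3.1 Problem Statement

Fix $h\in\mathbb R$, and write $\Delta(x)=|f(x)-h|$ and $\Gamma=\{x\in S:f(x)=h\}$. An algorithm, possibly randomized, makes at most $T$ queries and outputs a partition $(\hat H,\hat L,\hat M)$ of $S$. Its final posterior is denoted by $\mu_T,\sigma_T$.

**Definition 1** (Ngo et al., 2023, after Bogunovic et al., 2016). The output is *$\tau$-accurate* if $f>h$ on $\hat H$, $f<h$ on $\hat L$, and $\Delta\le\tau$ on $\hat M$.

C2LSE with floor $\epsilon>0$ chooses $x_{t+1}$ to maximize

$$
a_{t+1}(x)=\frac{\sigma_t(x)}{\max(\epsilon,|\mu_t(x)-h|)}.
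$$

For any algorithm, let $A_t=\max_Sa_{t+1}$. If $A_t<1/\beta$, each interval $\mu_t(x)\pm\beta\sigma_t(x)$ either excludes $h$ or lies within $2\epsilon$ of it. This is the quantity that Ngo et al. bound. We fix $\kappa\in(0,1)$ and study $A_T$ for floors in the range

$$
L^{d+4}/T\le\epsilon^2\le T^{-\kappa}. \tag{2}
$$

**Definition 2.** A run is *$\kappa$-concentrated* if $\sum_t\Delta(x_t)^2\le T^{1-\kappa}$.

We say that $f$ *crosses* $h$ if $\min_Sf<h<\max_Sf$. This event has positive probability. A statement holds *typically* if, for every $\delta>0$, its constants $c,C>0$ can be chosen so that, for all large $T$,

$$
\mathbb P(f\text{ crosses }h\text{ and the statement fails})\le\delta .
$$

Constants may change from line to line. They may depend on $\delta,\kappa,d,\ell,\sigma,h$, but never on $T$, $\epsilon$ or the algorithm.

### 3.2 A Grid Algorithm

Let $\chi:\mathbb T^d\to S$ be the identity in (P), and $\chi(\theta)=(\cos\theta_i)_{i\le d}$ in (E). With $n$ as in (K3), let $Y\subset\mathbb T^d$ be the equispaced grid with $4n$ points per axis. Fix a smooth even function $\zeta$ that equals 1 on $[-1,1]^d$ and is supported in $(-2,2)^d$. Define the de la Vallée Poussin type kernel

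$$
\psi(\theta)=(4n)^{-d}\sum_{j\in\mathbb Z^d}\zeta(j/n)e^{ij\cdot\theta}.
$$

**Algorithm 1.** *Input:* budget $T$, threshold $h$, tolerance $\tau$.

1. For each $y\in Y$, query $\chi(y)$ exactly $\lfloor T/(3|Y|)\rfloor$ times. Call the average $\bar f_y$, and set $\pi_y=(1+n|\bar f_y-h|)^{-2}$.
2. Query $\chi(y)$ another $N_y=\lceil T\pi_y/(3\sum_{y'}\pi_{y'})\rceil$ times. Call the average of these new observations $\hat f_y$.
3. For $x\in S$, choose $\theta$ with $\chi(\theta)=x$ and set $\hat f(x)=\sum_y\psi(\theta-y)\hat f_y$.

*Output:* $\hat H=\{\hat f>h+\tau/2\}$, $\hat L=\{\hat f<h-\tau/2\}$, and the remainder as $\hat M$.

The budget is respected for large $T$. The inverse-square allocation is the one used in thresholding bandits (Locatelli et al., 2016). Here its floor is the grid spacing, which is far larger than the tolerances of interest.

## 4. Theoretical Analysis

We first show that C2LSE is concentrated. We then find about $B$ independent functions in $\mathcal H$ that are not negligible on $\Gamma$, each of which a concentrated run must estimate from boundary data. Finally, we prove the upper bounds.

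### 4.1 Preliminaries

The first lemma is standard (Srinivas et al., 2010; Vakili et al., 2021).

**Lemma 1.** Suppose $N\le T$ vectors of norm at most $v$ lie within $1/T$ of a $D$-dimensional subspace. Their Gram matrix $\mathbf K$ satisfies

$$
\log\det(I+\sigma^{-2}\mathbf K)\le D\log\Big(1+\frac{Nv^2}{D\sigma^2}\Big)+\frac1{\sigma^2T}.
$$

Consequently, every run has $\sum_t\sigma_{t-1}^2(x_t)\le C\gamma_T\le Cm^dL\le CL^{d+1}$.

*Proof.* Split $\mathbf K=\mathbf K_1+\mathbf K_2$ along the subspace and its complement. The left side is at most $\log\det(I+\sigma^{-2}\mathbf K_1)+\sigma^{-2}\operatorname{tr}\mathbf K_2$. Apply the AM–GM inequality to the first term.

For the kernel matrix of the queries, the chain rule gives

$$
\sum_t\log(1+\sigma^{-2}\sigma_{t-1}^2(x_t))=\log\det(I+\sigma^{-2}\mathbf K).
$$

By definition, $2\gamma_T$ is the maximum of the right side. The second claim follows from $\sigma_t\le1$ and (K3). ∎

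Put $\Delta_\epsilon=\max(\epsilon,\Delta)$ and $r_t=\min_S\Delta_\epsilon/\sigma_t$. The sequence $r_t$ is nondecreasing.

**Lemma 2.** For any algorithm, with probability $1-o(1)$, we have $|f-\mu_t|\le L\sigma_t$ on $S$ for all $t\le T$. On this event,

$$
|1/A_t-r_t|\le L, \tag{3}
$$

and the queries of C2LSE satisfy

$$
\Delta_\epsilon(x_{t+1})\le(r_t+2L)\,\sigma_t(x_{t+1}). \tag{4}
$$

*Proof.* Taking $g=k(x,\cdot)$ in (1) gives $\sigma_t\ge cT^{-1/2}$. On a net of mesh $1/T$, the bound $|f-\mu_t|\le L\sigma_t/2$ holds for all $t\le T$ except with probability $CT^{d+1}e^{-L^2/8}$.

The Lipschitz constant of $f$ is integrable, and its conditional expectation bounds that of $\mu_t$. By Doob's inequality, all these constants are at most $L$ with probability $1-o(1)$. Also, $\sigma_t$ is $C$-Lipschitz. Moving off the net therefore costs at most $CL/T\le L\sigma_t/2$.

It follows that $|1/a_{t+1}-\Delta_\epsilon/\sigma_t|\le L$ everywhere, which gives (3) and (4). ∎

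### 4.2 Theoretical results

**Lemma 3.** C2LSE with $\epsilon^2\le T^{-\kappa}$ is typically $\kappa/2$-concentrated. So is any algorithm that only queries points with $|\mu_t-h|\le\beta\sigma_t$, where $\beta^2\le T^{1-\kappa}$.

*Proof.* Evaluating at a point of $\Gamma$ gives $r_t\le C\epsilon\sqrt T$. By (4), $\Delta(x_{t+1})\le(C\epsilon\sqrt T+2L)\sigma_t(x_{t+1})$. In the second case, $\Delta(x_{t+1})\le(\beta+L)\sigma_t(x_{t+1})$. In both cases, Lemma 1 gives $\sum_t\Delta(x_t)^2\le CT^{1-\kappa}L^{d+3}$. ∎

The second class includes the LSE algorithm, and Straddle for as long as some point is unclassified.

Write $\|g\|_\Gamma=\max_\Gamma|g|$. The next lemma converts a subspace of $\mathcal H$ into a lower bound. It combines the trace argument of Kiefer and Wolfowitz (1960) with a greedy selection of Dvoretzky–Rogers type.

**Lemma 4.** Fix an integer $D\ge2$ and $K>0$. Let $\mathcal G$ be an event on which $\Gamma\ne\emptyset$ and there are a $D$-dimensional subspace $E\subset\mathcal H$ and numbers $K_0,K_1,\dots$ such that

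$$
\|g\|\le K_0\|g\|_\Gamma,\quad |g(x_t)|\le K_t\|g\|_\Gamma\quad(g\in E),\qquad DK_0^2+\sigma^{-2}\sum_{t\ge1}K_t^2\le KT.
$$

Then $\max_\Gamma\sigma_T^2\ge v_0^2:=D/(2KT)$ on $\mathcal G$. Moreover, for $\tau\le v_0\sqrt{\log D}$,

$$
\mathbb P(\mathcal G\text{ and the output is }\tau\text{-accurate})\le\big(1-2\Phi(-\sqrt{\log D})\big)^{\lfloor D/2\rfloor},
$$

where $\Phi$ is the standard normal distribution function. This bound tends to 0 as $D\to\infty$.

*Proof.* Let $|Z|\le D/2$. On $\mathcal G$, the functions in $E$ that vanish on $Z$ form a space of dimension $D'\ge D/2$. Take a $Q$-orthonormal basis $g_1,\dots,g_{D'}$ of it, and put $s^2=\max_\Gamma\sum_ig_i^2$.

Every $g$ in this space with $Q(g)=1$ has $\|g\|_\Gamma\le s$. Hence $\|g_i\|\le K_0s$, and $\sum_ig_i(x_t)^2=\max_{Q(g)=1}g(x_t)^2\le K_t^2s^2$. Therefore $D'=\sum_iQ(g_i)\le KTs^2$. By (1),

$$
\max_\Gamma\sigma_{T,Z}\ge v_0\quad\text{on }\mathcal G,\text{ for all }|Z|\le D/2. \tag{5}
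$$

Taking $Z=\emptyset$ proves the first claim.

Now condition on the data and the algorithm's randomness. Accuracy forces $\Gamma\subset\hat M$, so we may assume $\hat M\neq\emptyset$. Choose $z_1,\dots,z_{\lfloor D/2\rfloor}$ successively in the closure of $\hat M$, with $z_j$ maximizing $\sigma_{T,\{z_1,\dots,z_{j-1}\}}$. These points are determined by the conditioning.

If one of the maxima is below $v_0$, then (5) shows that $\mathcal G$ and accuracy cannot both hold. Otherwise, each $f(z_j)$ is Gaussian with standard deviation at least $v_0$ given the preceding values. It then falls in $[h-\tau,h+\tau]$ with probability at most $1-2\Phi(-\tau/v_0)$. Accuracy requires this for every $j$. ∎

We now need a large subspace. On an algebraic hypersurface of fixed degree, polynomials of degree $m$ span only $O(m^{d-1})$ dimensions. To reach $B$, we must use the fact that $\Gamma$ is not algebraic. Estimates of this kind are related to the transcendence measures of Coman and Poletsky (2007). We obtain ours from one explicit example.

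Let $G$ be analytic near $0$ with $\partial_dG(0)\neq0$. For $u$ near $0\in\mathbb C^{d-1}$, define $\phi_G$ by $\phi_G(0)=0$ and $G(u,\phi_G(u))=G(0)$. Given functions $g_1,\dots,g_D$ and multi-indices $\alpha_1,\dots,\alpha_D$, let $M(G)$ be the matrix whose $(i,j)$ entry is the coefficient of $u^{\alpha_i}$ in $g_j(u,\phi_G(u))$. Put $\omega=2^{1/(d-1)}$ and

$$
\Omega_J=\sum_{i=0}^J\omega^{J-i}w(2^{i/d})\asymp
\begin{cases}2^{J/(d-1)}&\text{(E)}\\ 2^{2J/d}&\text{(P)},\ d\ge3\\ (J+1)2^J&\text{(P)},\ d=2.\end{cases} \tag{6}
$$

**Lemma 5.** There is $F\in\mathcal H$ with $F(0)=0$ and $\partial_dF(0)=1$ that has the following property. For every $J\ge1$ and $D=2^J$, there are $g_1,\dots,g_D\in\mathcal H$ and distinct $\alpha_1,\dots,\alpha_D$ with

$$
\|g_i\|\le e^{C\Omega_J},\qquad|\alpha_i|\le C\Omega_J,\qquad|\det M(F)|\ge e^{-CD\Omega_J}.
$$

*Proof.* **Construction.** Let $b_j=2^{-j-3}\exp(-w(2^{1+j/d}))$. Start with the coordinates $P_j=X_{j+1}$ for $0\le j<d$, and set

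$$
P_{j+d}=P_{j+d-1}-b_jP_j^2\qquad(j\ge0).
$$

By induction, $P_j(0)=0$, $\deg P_j\le2^{j/d}$, and $|P_j|_1\le1+4\sum_ib_i\le2$. By (K2), the series

$$
F=P_{d-1}^*-\sum_{j\ge0}b_j(P_j^2)^*
$$

converges in $\mathcal H$. By (K1), it converges uniformly near $0\in\mathbb C^d$. Thus $F(0)=0$ and $\partial_dF(0)=1$.

Let $p_j(u)=P_j(X(u,\phi_F(u)))$. The equation $F=0$ gives $p_{d-1}=\sum_{i\ge0}b_ip_i^2$. The recursion then gives

$$
p_{j+d-1}=\sum_{i\ge j}b_ip_i^2\qquad(j\ge0). \tag{7}
$$

The degree of $P_j$ doubles every $d$ steps. We show that its order of vanishing on the hypersurface doubles every $d-1$ steps.

**Leading terms.** Give $u_{i+1}$ the weight $\omega^i$ for $0\le i\le d-2$, and let weights add under multiplication. Let $o_j$ be the least weight of a monomial appearing in any $p_i$ with $i\ge j$. Then $o_0\ge1$, and (7) gives $o_{j+d-1}\ge2o_j$. In particular, $o_{d-1}\ge2$.

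For $j\le d-2$, the function $p_j$ is $u_{j+1}$ or $\sin u_{j+1}$. Since $\omega^j<2$, we get $o_j=\omega^j$ for these $j$. Hence $o_j\ge\omega^j$ for all $j$.

It follows that the terms of (7) with $i>j$ contain only monomials of weight greater than $2\omega^j$. By induction, if $j=q(d-1)+i$ with $0\le i\le d-2$, then

$$
p_j=e^{-v_j}u_{i+1}^{2^q}+(\text{monomials of weight}>\omega^j).
$$

Here $v_j=0$ for $j\le d-2$, and $v_{j+d-1}=2v_j+\log(1/b_j)$. Since $\log(1/b_j)\le Cw(2^{j/d})$, unrolling gives $v_j\le C\Omega_j$. Since $\Omega_{j+1}\ge\omega\Omega_j$, we obtain $\sum_{j<J}v_j\le C\Omega_J$.

**Products.** For each $I\subset\{0,\dots,J-1\}$, let $g_I=(\prod_{j\in I}P_j)^*$. The product has degree at most $C2^{J/d}$ and absolute coefficient sum at most $2^J$. So $\|g_I\|\le e^{C\Omega_J}$ by (K2).

On the hypersurface, $g_I$ equals $\exp(-\sum_{j\in I}v_j)\,u^{\alpha_I}$ plus monomials of larger weight. The $\alpha_I$ are distinct by uniqueness of binary expansions, and $|\alpha_I|\le\sum_{j<J}\omega^j\le C\Omega_J$. When the indices are ordered by weight, $M(F)$ is triangular with diagonal entries at least $e^{-C\Omega_J}$. ∎

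The next lemma transfers this example to the random function.

**Lemma 6.** For every $\delta>0$ there are $\rho,C>0$ such that the following holds for each $J\ge1$, outside an event of probability at most $\delta$. If $f$ crosses $h$, then:

1. $\Gamma$ contains a graph over a cube of side $2\rho$ in the first $d-1$ coordinates;
2. there is a subspace $E\subset\mathcal H$ of dimension $2^{J-1}$ on which $\|g\|\le e^{C\Omega_J}\|g\|_\Gamma$.

*Proof.* Use the objects of Lemma 5, and write $\Omega=\Omega_J$. No constant below depends on $J$.

**A homogeneous polynomial.** Differentiation in $u_i$ along a level set of $G$ is the operator $\partial_i-(\partial_iG/\partial_dG)\partial_d$. Suppose $U$ is homogeneous of degree $2p$ in the derivatives of $G$, with coefficients that are fixed analytic functions. The operator maps $U/(\partial_dG)^{2p}$ to an expression of the same form with $p+1$ in place of $p$.

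Therefore row $i$ of $M(G)$, multiplied by $\partial_dG(0)^{2|\alpha_i|}$, consists of homogeneous polynomials of degree $2|\alpha_i|$. Put $N=2\sum_i|\alpha_i|\le CD\Omega$. Then

$$
W(G)=\partial_dG(0)^N\det M(G)
$$

is a homogeneous polynomial of degree $N$ in finitely many derivatives of $G$ at $0$.

**Anti-concentration.** Let $f_z=f(z+\cdot)$ and $\eta\in(0,1)$. Call $z$ *good* if

$$
|\partial_df(z)|\ge\eta\quad\text{and}\quad|W(f_z)|\ge\eta^N|W(F)|.
$$

The good points form a closed set.

Fix $z$. Since $f_z\sim\mathrm{GP}(0,k)$ and $F\in\mathcal H$, we can write $f_z=\xi F+f_\perp$, where $\xi\sim N(0,\|F\|^{-2})$ is independent of $f_\perp$. Because $F(0)=0$, the value $f(z)$ is determined by $f_\perp$. Given $f_\perp$, both $\partial_df(z)$ and $W(f_z)/W(F)$ are monic polynomials in $\xi$, of degrees 1 and $N$.

Pólya's inequality (1928) states that a monic polynomial of degree $N$ has modulus at most $\eta^N$ on a real set of length at most $4\eta$. Hence

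$$
\mathbb P(z\text{ is not good}\mid f(z))\le C\eta. \tag{8}
$$

**A good point on $\Gamma$.** For $r\in(0,1)$, let $S_r=[-1+r,1-r]^d$ in (E) and $S_r=S$ in (P). Put

$$
V_r=\liminf_{j\to\infty}\ j\cdot\operatorname{vol}\{z\in S_r:\Delta(z)\le1/j\}.
$$

If $f$ crosses $h$, then $V_r>0$ for small $r$. To see this, join a small ball in $\{f>h\}$ to one in $\{f<h\}$ by parallel segments. For large $j$, each segment spends length at least $1/(j\operatorname{Lip}f)$ in the band. So we can fix $r$ with $\mathbb P(f\text{ crosses }h,\ V_r<r)\le\delta/3$.

Suppose $\Gamma\cap S_r$ has no good point. By compactness, neither does the band for large $j$. Fatou's lemma and (8) give

$$
\mathbb E\big[V_r\,\mathbf 1\{\Gamma\cap S_r\text{ has no good point}\}\big]\le C\eta.
$$

Choose $\eta$ with $C\eta/r\le\delta/3$. Also choose $R\ge1$ such that, except with probability $\delta/3$, $|f|\le R$ on all complex unit polydiscs centered in $S$. Outside these events, crossing yields a good $z\in\Gamma\cap S_r$.

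By the holomorphic implicit function theorem, there is $\rho\in(0,r)$, depending only on $\eta,R,r,d$, such that $\phi=\phi_{f_z}$ is holomorphic with $|\phi|\le r$ on $\{\max_i|u_i|<2\rho\}$. It is real for real $u$. The points $z+(u,\phi(u))$ with $u\in[-\rho,\rho]^{d-1}$ lie in $\Gamma$, which proves claim 1.

**The subspace.** Cauchy's estimate gives $|\partial_df(z)|\le R$. With goodness and Lemma 5, this gives $|\det M(f_z)|\ge e^{-C'D\Omega}$. By (K1) and Cauchy's estimate, $M(f_z)$ has operator norm at most $e^{C'\Omega}$, after enlarging $C'$. So at least $D/2$ of its singular values are at least $e^{-3C'\Omega}$.

Take a vector $p$ in the span of $D/2$ corresponding right singular vectors, and set

$$
g=\sum_ip_ig_i(\cdot-z),\qquad \tilde g(u)=g\big(z+(u,\phi(u))\big).
$$

Then $\|g\|\le e^{C\Omega}|p|$. Also, $\tilde g$ has a Taylor coefficient of order at most $C\Omega$ and modulus at least $e^{-C\Omega}|p|$. Thus these functions $g$ form a space $E$ of dimension $D/2$, and Cauchy's estimate gives

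$$
\sup_{|u_i|\le\rho}|\tilde g|\ge e^{-C\Omega}\|g\|.
$$

Apply the two-constants theorem (Ransford, 1995, §4.3) to a slit disc, one variable at a time. It gives $\vartheta\in(0,1)$, depending only on $d$, such that

$$
\sup_{|u_i|\le\rho}|\tilde g|\le\Big(\sup_{[-\rho,\rho]^{d-1}}|\tilde g|\Big)^{\vartheta}\Big(\sup_{|u_i|<2\rho}|\tilde g|\Big)^{1-\vartheta}\le\|g\|_\Gamma^\vartheta\,(C\|g\|)^{1-\vartheta}.
$$

The last two displays prove claim 2. ∎

We can now prove the lower bounds.

**Theorem 1.** For every algorithm, the following hold typically.

**(a)** The output is not $\tau$-accurate for $\tau^2=c\,m^{d-1}\log L/T$. Under (2), $A_T^2\ge c\,m^{d-1}/(T\epsilon^2)$.

**(b)** If the run is $\kappa$-concentrated, the output is not $\tau$-accurate for $\tau^2=c\,B\log L/T$. Under (2), such a run has $A_T^2\ge c\,B/(T\epsilon^2)$.

*Proof.* We verify the hypothesis of Lemma 4 with a constant $K$, taking $D\asymp m^{d-1}$ in (a) and $D\asymp B$ in (b). The accuracy claims then follow because $\log D\asymp\log L$. Lemma 4 also gives $r_T\le C\epsilon\sqrt{T/D}$. Under (2), $\epsilon\sqrt{T/D}\ge cL^2$, so (3) gives the claims about $A_T$.

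**(a)** For each $N$ there are nonnegative univariate functions $H_1,\dots,H_N$ that sum to 1 and satisfy $H_i(y_j)=\mathbf 1\{i=j\}$. In (E), take the Hermite–Fejér polynomials, of degree below $2N$, at the Chebyshev nodes. In (P), take translates of the Fejér kernel, of degree below $N$, at equispaced nodes.

For large $N$, the cube in Lemma 6(1) contains at least $cN^{d-1}$ tensor-product nodes. Summing over those nodes, consider

$$
g(x)=e_0(x)\sum_jp_j\prod_{i<d}H_{j_i}(x_i).
$$

We have $\sup_S|g|\le|p|_\infty\le C\|g\|_\Gamma$, because $\Gamma$ has a point above each node.

We also have $\|g\|\le e^{Cw(N)}|p|_\infty$. In (P), this follows from Parseval's identity. In (E), it follows from (K2), since a polynomial of degree $O(N)$ bounded by 1 on the cube has absolute coefficient sum $e^{O(N)}$.

Take $N=\lfloor cm\rfloor$ with $c$ small. Then $K_0=CT^{1/4}$ and $K_t=C$ satisfy the hypothesis.

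**(b)** The Łojasiewicz inequality (1959) states that a real-analytic function $G$ on $\mathbb T^d$ with a nonempty zero set satisfies $\operatorname{dist}(\theta,\{G=0\})\le q|G(\theta)|^{1/q}$ for all large $q$. Apply it to $f\circ\chi-h$, noting that $\chi$ is onto and 1-Lipschitz. Typically,

$$
\operatorname{dist}(x,\Gamma)\le q\,\Delta(x)^{1/q}\qquad(x\in S)
$$

for a constant $q\ge1$. For a concentrated run, Jensen's inequality gives $\sum_t\operatorname{dist}(x_t,\Gamma)^2\le q^2T^{1-\kappa/q}$.

Let $K_0=T^{\kappa/(4q)}$. Use Lemma 6 with the largest $J$ for which $e^{C\Omega_J}\le K_0$. By (6), $D=2^{J-1}\asymp B$. By the Lipschitz bound in (K1), we may take

$$
K_t=1+CK_0\operatorname{dist}(x_t,\Gamma).
$$

Then $\sum_{t\ge1}K_t^2\le2T+CT^{1-\kappa/(2q)}\le3T$ and $DK_0^2\le T$ for large $T$. ∎

For C2LSE, the bound on $A_T$ in part (b) is attained.

**Theorem 2.** Let $B'=L$ in model (P) with $d=2$, and $B'=B$ otherwise. Under (2), C2LSE typically satisfies

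$$
\frac{cB}{T\epsilon^2}\le A_T^2\le\frac{CB'}{T\epsilon^2}.
$$

For any floor with $\epsilon^2\le T^{-\kappa}$, and any classification rule applied to its data, the output is typically not $\tau$-accurate for $\tau^2=cB\log L/T$.

*Proof.* Both lower bounds follow from Lemma 3 and Theorem 1(b), applied with $\kappa/2$. It remains to prove the upper bound.

**Dimension of a band.** Let $D_u\ge1$ be the least dimension of a subspace that lies within $1/T$ of $k(x,\cdot)$ for all $x\in S$ with $\Delta(x)\le2u$. By (K3), $D_u\le Cm^d$, which is $CB'$ in (P). In (E), we claim that typically $D_u\le CL^{d-1}$ for $u\le T^{-\kappa/4}$.

The vector $(f,\nabla f)$ is smooth and has a nondegenerate Gaussian law at each point. By Bulinskaya's lemma (Azaïs and Wschebor, 2009, Ch. 6), almost surely $\nabla f\ne0$ on $\Gamma$. Near each point of $\Gamma$, the function $f-h$ and $d-1$ of the centered coordinates therefore form a holomorphic chart onto a polydisc. Finitely many half-size charts cover a neighborhood of $\Gamma$, and hence cover the band for large $T$.

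In each chart, consider the Taylor coefficients of $g\in\mathcal H$ of order at most $CL$ in each of the $d-1$ coordinates, and at most $\lceil8/\kappa\rceil$ in $f-h$. In total, these are $O(L^{d-1})$ bounded linear functionals. If they all vanish, (K1) and Cauchy's estimate give $|g|\le\|g\|/T$ on the band. Equivalently, $k(x,\cdot)$ is within $1/T$ of the span of their representers. This proves the claim.

In (E), the values $u=2^i\epsilon>T^{-\kappa/4}$ contribute at most $Cm^dT^{\kappa/2}\le\epsilon^{-2}$ to the following sum. Hence, in both models,

$$
\sum_{u=2^i\epsilon,\ i\ge0}D_u/u^2\le CB'/\epsilon^2. \tag{9}
$$

**Counting queries.** Work on the event of Lemma 2. While $r_t<L$, inequality (4) gives $\sigma_t(x_{t+1})\ge\epsilon/(3L)$. By Lemma 1 and (2), there are at most $CL^{d+3}/\epsilon^2\le T/2$ such steps.

Divide the remaining steps into phases $R\le r_t<2R$, with $R=2^jL$. Fix a phase and a value $u=2^i\epsilon$. Suppose $N\ge1$ queries of this phase satisfy $u\le\Delta_\epsilon<2u$, and put $v=u/R$.

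At the start of the phase, each of these points has posterior standard deviation at most $2v$. When it is queried, its standard deviation is at least $v/4$, by (4). In particular, $v\le4$. The lower bound remains true if the other queries of the phase are ignored.

The posterior covariance at the start of the phase is the Gram kernel of the images of $k(x,\cdot)$ under a linear contraction. The chain rule and Lemma 1 therefore give

$$
cNv^2\le N\log\Big(1+\frac{v^2}{16\sigma^2}\Big)\le D_u\log\Big(1+\frac{4Nv^2}{D_u\sigma^2}\Big)+1.
$$

So $N\le CD_uR^2/u^2$. Summing over $u$ by (9), and then over $R\le r_T$, yields $T/2\le CB'r_T^2/\epsilon^2$. By (2), this forces $r_T\ge cL^2$. Then (3) gives $A_T\le2/r_T$, which proves the bound. ∎

Finally, Algorithm 1 attains the bounds of Theorem 1(a).

**Theorem 3.** Algorithm 1 is typically $\tau$-accurate if $\tau^2\ge Cm^{d-1}\log L/T$. Under (2), it typically has $A_T^2\le Cm^{d-1}/(T\epsilon^2)$. Its non-adaptive version, with all $\pi_y=1$, satisfies both statements with $m^d$ in place of $m^{d-1}$.

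*Proof.* The operator $p\mapsto\sum_y\psi(\cdot-y)p(y)$ reproduces trigonometric polynomials of degree at most $n$ in each variable, including $f_n\circ\chi$. Poisson summation gives $|\psi(\theta)|\le C(1+n|\theta|)^{-d-2}$, where $|\theta|$ is distance to $0$ on the torus. Hence

$$
\sum_y|\psi(\theta-y)|(1+n|\theta-y|)\le C. \tag{10}
$$

By (K3), the uniform error of this operator on $f\circ\chi$ has root mean square at most $CT^{-2}$.

With probability $1-o(1)$, all first-stage averages have error at most $1/n$. Then $\pi_y^{-1/2}$ is within a factor 2 of $1+n\Delta(\chi(y))$. Since $f(x)\sim N(0,1)$, we have $\mathbb E(1+n\Delta(x))^{-2}\le1/n$. Markov's inequality shows that typically $\sum_y\pi_y\le Cn^{d-1}$.

Typically $f$ is also $C$-Lipschitz. For $x=\chi(\theta)$, this gives

$$
1+n\Delta(\chi(y))\le C(1+n|\theta-y|)(1+n\Delta(x)).
$$

With $s=\sqrt{m^{d-1}/T}$, inequality (10) now implies

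$$
\sum_y|\psi(\theta-y)|N_y^{-1/2}\le Cs\,(1+n\Delta(x)). \tag{11}
$$

By a union bound over $Y$, with probability $1-o(1)$ every $\hat f_y$ has error at most $C\sqrt{\log L/N_y}$. Since $ns\sqrt{\log L}\to0$, we obtain on all of $S$

$$
|\hat f-f|\le Cs\sqrt{\log L}\,(1+n\Delta)\le\tau/4+\Delta/4.
$$

If $f(x)\le h$, then $\hat f(x)\le h+\tau/4$, so $x\notin\hat H$. The argument for $\hat L$ is symmetric. On $\hat M$, we have $\Delta\le3\tau/4+\Delta/4$, so $\Delta\le\tau$. This proves accuracy.

With the query points held fixed, $\hat f(x)$ is a linear predictor. So (11) and $n\epsilon\le1$ give

$$
\sigma_T\le Cs(1+n\Delta)\le Cs\,\Delta_\epsilon/\epsilon .
$$

Thus $r_T\ge c\epsilon/s\ge cL^2$, and (3) gives the bound on $A_T$.

With equal weights, (11) holds with $s=\sqrt{m^d/T}$. The rest of the proof is unchanged. ∎

**Remark 1.** The accuracy bounds can be read as sample complexities, with $L=\log(1/\epsilon)$ in the definitions of $m$ and $B$. The optimal number of queries for a $2\epsilon$-accurate output is $\Theta(\epsilon^{-2}m^{d-1}\log L)$. C2LSE with floor $\epsilon$ needs $\Omega(\epsilon^{-2}B\log L)$. The ratio is of order at least $(\log L)^{d-1}$ on the cube, and at least $\sqrt L$ on the torus with $d\ge3$. In the latter case, equal sampling on a fixed grid is as good as C2LSE up to a constant.

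**Remark 2.** The separations are asymptotic and grow slowly, so they do not contradict the small-budget experiments of Ngo et al. (2023), which used a Matérn kernel. The matching upper bound for C2LSE concerns $A_T$ in the range (2). For its accuracy in the sense of Definition 1, we claim only the lower bound.

## 5. Conclusion

For squared exponential priors, we determined the factor that replaces the information gain in the guarantee of C2LSE, up to a factor $\log\log T$ on the two-dimensional torus and up to constants otherwise. C2LSE is not rate-optimal, and neither is any method whose queries concentrate on the boundary at a polynomial rate. A typical boundary carries many more independent functions than an algebraic one, and boundary queries must estimate all of them. Spreading the queries over a band as wide as the resolution of the kernel avoids this cost, and a fixed grid of polylogarithmic size is enough to do so.
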